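# The Limits of Community-Enhanced Network Alignment: A Tight (log c)/c Threshold for Nearly Isomorphic Graphs under Unique Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CESSNA algorithm of Yu, Sussman and Lyzinski splits graph matching along known communities, so that its cost is governed by the size $c$ of the largest non-seeded community. We determine, up to a constant factor, how many edges an efficient method can align in this setting in the worst case. Assume the Unique Games Conjecture, and fix a large $c$ and any $\varepsilon>0$. Even if some community-preserving matching aligns a $1-\varepsilon$ fraction of the edges of both graphs, it is NP-hard to align more than an $O((\log c)/c)$ fraction. A semidefinite algorithm attains $\Omega((\log c)/c)$. For graphs with no edges inside communities, CESSNA started at the barycenter attains $\Theta(1/c)$ in the worst case. On such graphs it can therefore be improved by a factor of order $\log c$, and no more. The main tool is a new inequality for conditional expectations along a random subspace.

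## 1 INTRODUCTION

Let $A$ and $B$ be the adjacency matrices of two graphs whose vertices are divided into corresponding communities of size at most $c$. The community-enhanced graph matching problem asks for the community-preserving relabeling that aligns the most edges. Yu et al. (2026) approach it with a block Frank–Wolfe method, `CESSNA`, which solves only assignment problems of size at most $c$. They prove convergence from a warm start in a correlated stochastic blockmodel, and report robustness to noise in experiments. We ask how much small communities help when no random model is assumed.

Without noise they help completely: for fixed $c$, a community-preserving isomorphism can be found in polynomial time whenever one exists (Furst et al., 1980). One might hope that a good alignment can still be found after a tiny fraction of the edges is corrupted. We show that the achievable fraction of aligned edges instead drops from $1$ to order $(\log c)/c$. We make three contributions.

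**1:** Under the Unique Games Conjecture (UGC), it is NP-hard to distinguish pairs in which a $1-\varepsilon$ fraction of the edges can be aligned from pairs in which only an $O((\log c)/c)$ fraction can. The constant does not depend on $\varepsilon$ (Theorem 1).

**2:** A polynomial-time algorithm achieves an $\Omega((\log c)/c)$ fraction of the optimum in expectation on every instance, so this order is correct (Theorem 2).

**3:** When no edge lies inside a community, `CESSNA` started at the barycenter achieves a $1/(2c)$ fraction of the optimum in expectation. On some nearly isomorphic pairs it achieves only about $1/c$ (Theorem 3).

The UGC is due to Khot (2002). A proof has been announced (OpenAI, 2026), which would make Theorem 1 unconditional. We keep the conjecture as an explicit hypothesis.

## 2 THE GRAPH MATCHING PROBLEM WITH COMMUNITIES

Graphs are simple and undirected, with common vertex set $V_1\sqcup\dots\sqcup V_K$ of size $n$, where $|V_i|\le c$. A seed is treated as a community of size one. For a block-diagonal permutation matrix $P=P_1\oplus\dots\oplus P_K$, the number of aligned edges is

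$$F(P)=\tfrac12\operatorname{tr}(APBP^\top),\qquad\text{and we set}\quad \mathrm{OPT}=\max_P F(P).$$

If both graphs have $M$ edges, then $\|A-PBP^\top\|_F^2=4(M-F(P))$, so this is the objective of Yu et al. (2026).

**Definition 1.** Two graphs with $M$ edges each are *$\alpha$-isomorphic* if $\mathrm{OPT}\ge\alpha M$.

Without communities, there is an $O(\sqrt n)$-approximation (Makarychev et al., 2014), and there are additive approximations (Arora et al., 2002; Dahan et al., 2026). With communities of size at most four, Arvind et al. (2012) proved that ratios above $11/12$ are NP-hard to attain, and ratios above $0.878\ldots$ are hard under the UGC. For uncolored graphs, O'Donnell et al. (2014) showed under Feige's random 3XOR hypothesis that $(1-\varepsilon)$-isomorphic pairs are hard to distinguish from pairs that are not $(1-\varepsilon_0)$-isomorphic, for a constant $\varepsilon_0$.

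The closest quantitative results concern two-variable constraint satisfaction problems (2-CSPs) over an alphabet of size $R$. Kindler et al. (2016) achieve ratio $\Omega((\log R)/R)$. This is optimal under the UGC by Khot et al. (2007), but in those hard instances the promised value is only of order $1/\log R$. Kindler et al. ask whether one can do significantly better on nearly satisfiable instances. For those instances, Minzer and Zheng (2024) proved NP-hardness of reaching value $R^{-1+\delta}$ for every $\delta>0$ and large $R$; see also Lee and Manurangsi (2024).

Hardness for general 2-CSPs does not directly give hardness for nearly isomorphic graphs. The natural encoding yields an $A$ that nearly embeds in a much denser $B$, whereas Definition 1 also requires nearly all edges of $B$ to be covered. We therefore use constraints that are cosets of subgroups, in the spirit of Cai et al. (1992). The difficulty is to retain the optimal soundness with such rigid constraints.

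## 3 METHOD AND THEORETICAL ANALYSIS

All proofs are in the supplement.

### 3.1 Hardness for Nearly Isomorphic Graphs

**Theorem 1.** *Assume the UGC. Fix $c\ge2^{14}$ and $\varepsilon\in(0,1/2)$. Given two graphs with $M$ edges each and communities of size at most $c$, it is NP-hard to distinguish*

$$\mathrm{OPT}\ge(1-\varepsilon)M\qquad\text{from}\qquad \mathrm{OPT}\le\frac{400\log_2c}{c}\,M.$$

*This holds even if no edge lies inside a community, and each vertex has the same number of neighbors in each community in $A$ as in $B$.*

The proof rests on the following inequality. Let $G=\mathbb F_2^m$, and let $\Omega$ be the set of arrays $z=(z_\xi)_{\xi\in G\setminus\{0\}}$ with $z_\xi\in\{\pm1\}^N$, under the uniform measure. For a subspace $U$, write $z_U=(z_\xi)_{\xi\in U\setminus\{0\}}$. The group $G$ acts freely on $\Omega$ by $(tz)_\xi=(-1)^{t\cdot\xi}z_\xi$. Call $h:\Omega\to[0,\infty)$ *balanced* if its average on every orbit is $1$.

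**Proposition 1.** *Let $m\ge4$, and let $d=2^s$ satisfy $8m\le d\le2^m$. If $U$ is a uniformly random subspace of codimension $s$, then for every $N$ and every balanced $h$,*

$$\mathbb E_U\,\big\|\mathbb E[h\mid z_U]\big\|_2^2\le6.$$

If each index belonged to $U$ independently, this would resemble hypercontractivity for global functions (Keevash et al., 2024). However, $U$ contains a given $k$-dimensional subspace, with all its $2^k-1$ indices, with probability about $d^{-k}$ for small $k$. The proposition handles this dependence with $d$ only linear in $m$, which is what produces a single logarithm in Theorem 1.

The same construction answers the question of Kindler et al. (2016), even for affine constraints.

**Corollary 1.** *Assume the UGC. Fix $R=2^m$ with $m\ge14$, and $\varepsilon\in(0,1/2)$. For weighted 2-CSPs over $\mathbb F_2^m$ with constraints $u_i+u_j\in t+S$, where $S$ is a subspace, it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $100(\log_2R)/R$.*

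### 3.2 A Matching Algorithm

We adapt the Gaussian threshold rounding of Kindler et al. (2016) to permutations. A *candidate* is an ordered pair $e=(u,v)$ of vertices in the same community. A *line* is the set of candidates with a given first vertex, or with a given second vertex.

**Step 1:** Find vectors $x_e$ maximizing

$$\sum_{u<u'}\sum_{v,v'}A_{uu'}B_{vv'}\langle x_{(u,v)},x_{(u',v')}\rangle,\tag{1}$$

subject to the vectors in each line being orthogonal, with squared lengths summing to at most $1$.

**Step 2:** Let $\theta=c^{-1/4}$, and let $\tau$ satisfy $\mathbb P(\mathcal N(0,1)>\tau)=\theta$. Draw a standard Gaussian vector $g$, and set

$$W_e=\theta\|x_e\|\,\mathbf 1\{\langle g,x_e\rangle>\tau\|x_e\|\}.$$

**Step 3:** Propose each $e$ independently with probability $W_e/16$. Accept each proposal that shares no line with another proposal. Extend the accepted pairs to a community-preserving permutation $P$.

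If $c$ is below a suitable absolute constant, the algorithm uses that constant in place of $c$.

**Theorem 2.** *There is an absolute constant $a>0$ such that, for all $c\ge2$ and all pairs of graphs with communities of size at most $c$, this polynomial-time algorithm satisfies*

$$\mathbb EF(P)\ge a\,\frac{\log c}{c}\,\mathrm{OPT}.$$

### 3.3 The Worst Case of CESSNA

Each sweep of `CESSNA` visits the blocks in uniformly random order. At each block it solves an assignment problem for the gradient of $F$, and maximizes $F$ on the segment toward the solution. We start at the barycenter $\bar P_i=\mathbf 1\mathbf 1^\top/|V_i|$, and break line-search ties in favor of a full step.

**Theorem 3.** *Consider graphs with no edges inside communities, and let $P$ be the output of `CESSNA`.*

*(a) On every such instance, $\mathbb EF(P)\ge\mathrm{OPT}/(2c)$.*

*(b) For all $c\ge2$ and $\varepsilon>0$, some such $(1-\varepsilon)$-isomorphic pair has $F(P)\le(1/c+\varepsilon)M$ with probability at least $1-\varepsilon$.*

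## 4 CONCLUSION

Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best fraction of edges that can be aligned efficiently in nearly isomorphic graphs is $\Theta((\log c)/c)$. Stronger guarantees, such as the convergence theorem of Yu et al. (2026), need assumptions beyond small communities and low noise. Our results concern aligned edges in the worst case, and do not address vertex accuracy in random models. We have not determined the leading constant.

## References

Alweiss, R., Lovett, S., Wu, K., and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Annals of Mathematics*.

Arora, S., Frieze, A., and Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*.

Arvind, V., Köbler, J., Kuhnert, S., and Vasudev, Y. (2012). Approximate graph isomorphism. *MFCS*.

Cai, J.-Y., Fürer, M., and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica*.

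Carlen, E. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*.

Chung, F., Graham, R., Frankl, P., and Shearer, J. (1986). Some intersection theorems for ordered sets and graphs. *JCTA*.

Costello, K., Shapira, A., and Tetali, P. (2011). Randomized greedy: new variants of some classic approximation algorithms. *SODA*.

Dahan, A., Grohe, M., Neuen, D., and Novotný, T. (2026). Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

Furst, M., Hopcroft, J., and Luks, E. (1980). Polynomial-time algorithms for permutation groups. *FOCS*.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. *JAMS*.

Khot, S. (2002). On the power of unique 2-prover 1-round games. *STOC*.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*.

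Khot, S. and Vishnoi, N. (2005). The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. *FOCS*.

Kindler, G., Kolla, A., and Trevisan, L. (2016). Approximation of non-boolean 2CSP. *SODA*.

Lee, E. and Manurangsi, P. (2024). Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. *ITCS*.

Makarychev, K., Manokaran, R., and Sviridenko, M. (2014). Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. arXiv:1403.7721.

Minzer, D. and Zheng, K. Z. (2024). Near optimal alphabet-soundness tradeoff PCPs. *STOC*.

O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. (2014). Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. *SODA*.

OpenAI (2026). The Unique Games Theorem. Preprint, github.com/openai/math.

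Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *STOC*.

Yu, S., Sussman, D. L., and Lyzinski, V. (2026). Community-Enhanced Semi-seeded Network Alignment (CESSNA): a robust method with application to microbiome networks. *AISTATS*.

# Supplementary Materials

## 1 Proof of Proposition 1

We first prove a variant of Shearer's inequality (Chung et al., 1986) in which the random set may depend on the variables. We then apply it at an extremal restriction. Passing between entropy and norm inequalities is a standard technique (Carlen and Cordero-Erausquin, 2009). The extremal choice is inspired by the spread families of Alweiss et al. (2021). Logarithms are natural.

### 1.1 An Entropy Inequality

**Lemma 1.** *Let $(z,U)$ be jointly distributed, where $z\in\{\pm1\}^r$ and $U$ takes finitely many values, each determining a set $T(U)\subseteq[r]$. Suppose that $\mathbb P(i\in T(U)\mid z)\le\rho$ almost surely for every $i$. Let $\gamma$ be uniform on $\{\pm1\}^r$, let $\lambda$ be a law of full support on the values of $U$, and put*

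$$D_0=\mathrm{KL}(\mathcal L(z)\,\|\,\gamma),\qquad D_1=\mathbb E\,\mathrm{KL}(\mathcal L(U\mid z)\,\|\,\lambda).$$

*If each $\psi_U\ge0$ depends only on the coordinates in $T(U)$, then*

$$\mathbb E\log\psi_U(z)\le2D_1+3\rho D_0+\log\mathbb E_{\gamma\otimes\lambda}\psi_U(z).$$

*Proof.* Let $b_i=\mathbb E[z_i\mid z_{<i}]$ and $\beta_i=\mathbb E[z_i\mid z_{<i},U]$. Write $\kappa(\beta,b)$ for the divergence of the law on $\{\pm1\}$ with mean $\beta$ from the law with mean $b$. The chain rule gives

$$D_0=\sum_i\mathbb E\kappa(b_i,0),\qquad D_1=\mathrm{KL}(\mathcal L(U)\|\lambda)+\sum_i\mathbb E\kappa(\beta_i,b_i).$$

Using $\log(1+x)\le x$ and then Pinsker's inequality $\kappa(\beta,b)\ge(\beta-b)^2/2$,

$$\begin{aligned}\kappa(\beta,0)&\le\kappa(\beta,b)+\beta b\\&\le\kappa(\beta,b)+\tfrac12(\beta-b)^2+\tfrac32b^2\le2\kappa(\beta,b)+3\kappa(b,0).\end{aligned}$$

Let $D_2$ be the divergence of the law of $(U,z_{T(U)})$ from its law under $\gamma\otimes\lambda$. By the chain rule and the convexity of $\kappa(\cdot,0)$,

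$$\begin{aligned}D_2&\le\mathrm{KL}(\mathcal L(U)\|\lambda)+\mathbb E\sum_{i\in T(U)}\kappa(\beta_i,0)\\&\le2D_1+3\,\mathbb E\sum_{i\in T(U)}\kappa(b_i,0).\end{aligned}$$

Each $b_i$ is a function of $z$, so the last expectation is at most $\rho D_0$. Finally, the Gibbs variational inequality gives $\mathbb E\log\psi\le D_2+\log\mathbb E_{\gamma\otimes\lambda}\psi$. □

### 1.2 The Extremal Restriction

Put $\varphi_U=\mathbb E[h\mid z_U]$. Let $C$ be a subspace of dimension $k\le m-s$, and let $y$ be a value of $z_C$. Under $\mathbb P_{C,y}$, let $z$ be uniform subject to $z_C=y$, and let $U$ be independent and uniform subject to $U\supseteq C$. Define

$$H_C(z)=\mathbb E_U[\varphi_U(z)\mid U\supseteq C],$$

$$X(C,y)=(\mathbb E_{C,y}H_C^m)^{1/m},\qquad Z(C,y)=\mathbb E_{C,y}\varphi_U^2.$$

We must bound $Z(\{0\})$.

**Step 1: Use balance.** Every $t\in C^\perp$ preserves both $z_C$ and the uniform measure. The sum of $h$ over an orbit is $2^m$, so averaging over $C^\perp$ gives $\mathbb E_{C,y}h\le2^m/|C^\perp|=2^k$. Also $h\le2^m$. Hence the $L^{m/(m-1)}(\mathbb P_{C,y})$ norm of $h$ is at most $2^{k+1}$. Since $z_U$ determines $z_C$, Hölder's inequality gives

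$$Z(C,y)=\mathbb E_{C,y}[h\varphi_U]=\mathbb E_{C,y}[hH_C]\le2^{k+1}X(C,y).\tag{2}$$

**Step 2: Choose the restriction.** Fix $(C,y)$ maximizing $2^{-\dim C}X(C,y)$, and write $k,X,Z,H$ for the corresponding quantities. We have $X>0$, because $X(\{0\})\ge\mathbb Eh=1$.

For $\xi\notin C$, let $H^\xi=H_{C+\langle\xi\rangle}$. If $k=m-s$, set $H^\xi=0$ instead. Averaging over the extensions of $y$ and using maximality, we get

$$\mathbb E_{C,y}(H^\xi)^m\le(2X)^m.$$

Let $\mathcal G$ be the event that $H^\xi(z)\le5H(z)$ for all $\xi\notin C$. Then

$$\mathbb E_{C,y}[H^m\mathbf 1_{\mathcal G^c}]\le5^{-m}\sum_{\xi\notin C}\mathbb E_{C,y}(H^\xi)^m\le(4/5)^mX^m\le X^m/2.$$

Thus $Y=(\mathbb E_{C,y}[H^m\mathbf 1_{\mathcal G}])^{1/m}$ satisfies $Y\ge2^{-1/m}X$.

**Step 3: Tilt.** Let $\mathbb Q$ be the law of $(z,U)$ with density $H^{m-1}\varphi_U\mathbf 1_{\mathcal G}/Y^m$ relative to $\mathbb P_{C,y}$. Under $\mathbb Q$, the density of $z$ is $(H/Y)^m\mathbf 1_{\mathcal G}$, and the density of $U$ given $z$ is $\varphi_U/H$. For $\xi\notin C$,

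$$\mathbb Q(\xi\in U\mid z)=\frac{2^{m-s}-2^k}{2^m-2^k}\cdot\frac{H^\xi(z)}{H(z)}\le\frac5d.$$

Apply Lemma 1 under $\mathbb Q$ to the bits of $z$ outside $z_C$. Take $T(U)$ to be those bits that lie in $z_U$, and take $\gamma\otimes\lambda=\mathbb P_{C,y}$, $\rho=5/d$ and $\psi_U=\varphi_U^2$. Here

$$D_0=m\,\mathbb E_{\mathbb Q}\log(H/Y),\qquad D_1=\mathbb E_{\mathbb Q}\log(\varphi_U/H).$$

The lemma therefore reads

$$2D_1+\frac2mD_0+2\log Y\le2D_1+\frac{15}dD_0+\log Z.$$

Since $d\ge8m$ and $D_0\ge0$, it follows that $Y^2\le Z$. By (2), $2^{-2/m}X^2\le2^{k+1}X$, so $2^{-k}X\le2^{3/2}$.

Maximality now gives $X(\{0\})\le2^{3/2}$. A second use of (2) gives $Z(\{0\})\le2^{5/2}<6$. □

## 2 Proof of Theorem 1 and Corollary 1

Let $m=\lfloor\log_2c\rfloor$ and $q=2^m$. Let $d=2^s$ be the power of two in $[8m,16m)$. Let $\eta>0$ be sufficiently small in terms of $c$ and $\varepsilon$.

We use the 2-CSP whose labels are the permutations of $G$. It has one payoff function for each $s$-dimensional subspace $S$ and each $t\in G$:

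$$f_{S,t}(\pi,\pi')=\mathbb P_{a\in G,\,\sigma\in S}\big(\pi(a)+\pi'(a+\sigma)\in t+S\big).$$

An instance is a probability distribution on constraints $f_{S,t}(\pi_i,\pi_j)$. Its value is the largest expected payoff of an assignment.

A solution of the *basic SDP* consists of a unit vector $v_0$ and vectors $v_{i,\pi}$ with two properties. For each $i$, the vectors $v_{i,\pi}$ are orthogonal and sum to $v_0$. For each constrained pair $(i,j)$, the numbers $\langle v_{i,\pi},v_{j,\pi'}\rangle$ form a probability distribution on pairs of labels. The value of the solution is the expected payoff under these distributions.

**Theorem (Raghavendra, 2008).** *Assume the UGC, and fix a finite label set and a finite family of $[0,1]$-valued payoffs. Suppose some instance has basic SDP value at least $\alpha$ and value at most $\alpha'$. Then for every $\eta>0$, it is NP-hard to distinguish instances of value at least $\alpha-\eta$ from instances of value at most $\alpha'+\eta$.*

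### 2.1 An Integrality Gap

The construction takes a quotient by the Hadamard code, as in Khot and Vishnoi (2005). It tests agreement on a subspace, as in the Grassmann tests used by Minzer and Zheng (2024).

**Lemma 2.** *Some instance has basic SDP value at least $1-\eta$ and value at most $6d/((1-\eta)q)$.*

*Proof.* The variables are representatives $x$ of the orbits of $\Omega$. To sample a constraint, draw $U$ and $z$ uniformly. Obtain $z'$ by keeping $z_U$ and resampling all other coordinates. Write $z=tx$, $z'=t'x'$ and $S=U^\perp$, and output $f_{S,t+t'}(\pi_x,\pi_{x'})$.

We condition this distribution on the event

$$\sum_{\xi\notin U}|\langle z_\xi,z'_\xi\rangle|\le\eta N.\tag{3}$$

For $N$ large, (3) has probability at least $1-\eta$. It also implies $x\ne x'$.

*Value.* Extend an assignment to all of $\Omega$ by $\pi_{tx}(a)=\pi_x(a)+t$. Each function $h_{a,b}(z)=q\,\mathbf 1\{\pi_z(a)=b\}$ is then balanced. Before conditioning on (3), the expected payoff is

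$$\mathbb P\big(\pi_z(a)+\pi_{z'}(a+\sigma)\in S\big)=\frac dq\,\mathbb E\,\big\langle\mathbb E[h_{a,b}\mid z_U],\ \mathbb E[h_{a+\sigma,b+\sigma'}\mid z_U]\big\rangle.$$

The outer expectation is over $U$, uniform $a,b\in G$, and uniform $\sigma,\sigma'\in S$. Given $U$, both index pairs are uniform on $G^2$. Cauchy–Schwarz and Proposition 1 therefore bound the payoff by $6d/q$. Conditioning costs a factor of at most $1/(1-\eta)$.

*SDP value.* Define unit vectors

$$w_{x,\xi}=\sqrt{(1-\eta)/N}\;e_\xi\otimes x_\xi+\sqrt\eta\;e'_{x,\xi}.$$

Here the $e_\xi$ are orthonormal. The vectors $v_0$ and $e'_{x,\xi}$ are orthonormal and lie in a separate orthogonal summand. To the translation $a\mapsto a+u$ assign the vector

$$v_{x,u}=\frac1q\Big(v_0+\sum_{\xi\ne0}(-1)^{u\cdot\xi}w_{x,\xi}\Big),$$

and to all other permutations assign zero. For each $x$, these vectors are orthogonal and sum to $v_0$.

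Fix a constraint, and let $r=u+u'+t+t'$. Since $z_U=z'_U$,

$$q^2\langle v_{x,u},v_{x',u'}\rangle=\eta+(1-\eta)\frac qd\mathbf 1\{r\in S\}+\frac{1-\eta}N\sum_{\xi\notin U}(-1)^{r\cdot\xi}\langle z_\xi,z'_\xi\rangle.$$

By (3), the right side is at least $(1-\eta)(q/d)\mathbf 1\{r\in S\}$. The inner products are thus nonnegative, and they sum to $\|v_0\|^2=1$. The $qd$ pairs with $r\in S$ have payoff $1$ and total mass at least $1-\eta$. □

Put $\beta=6d/((1-\eta)q)+\eta$. Raghavendra's theorem shows that it is NP-hard to distinguish value at least $1-2\eta$ from value at most $\beta$. For small $\eta$ we have $\beta+\eta\le100m/q<1/10$.

Lemma 2 remains true when the labels are restricted to translations. The payoffs then become the predicates $u+u'\in t+S$, which proves Corollary 1.

### 2.2 From Constraints to Graphs

**Removing loops.** Consider constraints $f_{S,t}(\pi_i,\pi_i)$. Those with $t\in S$ are satisfied by the identity, so they have total weight at most $\beta$ in a low-value instance.

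Now suppose $t\notin S$. Given the coset $a+S$, the classes of $\pi(a)$ and $\pi(a+\sigma)$ modulo $S$ are independent with a common law $p$. The conditional payoff is $\sum_bp_bp_{b+t}\le1/2$. These loops therefore have total weight at most $4\eta$ in a high-value instance.

If either weight bound fails, we can decide the instance directly. Otherwise we delete the loops, which weigh at most $1/2$, and renormalize. The gap becomes $1-4\eta$ versus $2\beta$.

**Removing weights and repeated pairs.** Round the weights to get a polynomially long list of equally weighted constraints. This can be done while changing the value by at most $\eta$. Take a prime $\ell$ of polynomial size exceeding both the length of the list and $(q!/\eta)^2$.

Replace each variable $i$ by copies $(i,y)$, for $y\in\mathbb F_\ell^2$. If the $k$-th constraint joins $i$ to $j$, place it between $(i,y)$ and $(j,y')$ whenever

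$$y_1y_1'+y_2+y_2'=k.$$

The equation is symmetric in $y,y'$, so each pair of copies receives at most one constraint. Its incidence matrix $L$ is $\ell$-regular and satisfies

$$LL^\top=\ell I+J_{\ell^2}-I_\ell\otimes J_\ell,$$

where $J$ denotes an all-ones matrix. Its nontrivial singular values are therefore at most $\sqrt\ell$.

Copying an assignment preserves its value. Conversely, take any assignment to the copies, and let $\mu_i$ be the empirical law of the labels on the copies of $i$. Among the copies of a constraint on $(i,j)$, the fraction labeled $(\pi,\pi')$ differs from $\mu_i(\pi)\mu_j(\pi')$ by at most $\sqrt{\mu_i(\pi)\mu_j(\pi')/\ell}$. These errors sum to at most $q!/\sqrt\ell\le\eta$. Drawing labels independently from the $\mu_i$ thus loses at most $\eta$ in expectation. The gap is now $1-5\eta$ versus $2\beta+2\eta$.

**The graphs.** Give each variable a community identified with $G$. For each constraint $f_{S,t}$ on $(i,j)$, add edges as follows:

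- in $A$, join $a\in V_i$ to $a'\in V_j$ when $a+a'\in S$;
- in $B$, join $b\in V_i$ to $b'\in V_j$ when $b+b'\in t+S$.

Both bipartite graphs are $d$-regular, and $(\pi_i,\pi_j)$ aligns exactly $qd\,f_{S,t}(\pi_i,\pi_j)$ of their $qd$ edges. Hence $\mathrm{OPT}/M$ equals the value of the instance. Finally, $5\eta\le\varepsilon$, and $q>c/2$ gives

$$2\beta+2\eta\le\frac{200m}q\le\frac{400\log_2c}c.\qquad\square$$

## 3 Proof of Theorem 2

We may assume that $c$ is large. A permutation gives a feasible point of (1), with one common unit vector on its candidates and zero elsewhere. So the optimum of (1) is at least $\mathrm{OPT}$.

Within a line, the $W_e$ are independent by orthogonality and lie in $[0,\theta]$. Their sum has mean $\theta^2\sum\|x_e\|\le\theta^2\sqrt c=1$. By the Chernoff bound, the sum exceeds $2$ with probability at most $e^{-1/(3\theta)}\le\theta^2/4$.

Let $e,f$ occur in a positive term of (1). They share no line, because $A$ and $B$ have zero diagonals. Let $r>0$ be the cosine of the angle between $x_e$ and $x_f$.

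By the Hermite expansion, the probability that both pass the threshold is a power series in $r$ with nonnegative coefficients. It begins $\theta^2+r\phi(\tau)^2$, where $\phi$ is the Gaussian density. Since $\phi(\tau)\ge\tau\theta$, this probability is at least $\theta^2(1+r\tau^2)$. Thus, with probability at least $r\tau^2\theta^2$, both pass and all four of their lines have sum at most $2$.

Fix such a $g$. Both candidates are proposed with probability $\theta^2\|x_e\|\|x_f\|/256$. Independently, their lines contain no other proposal with probability at least $1-8/16$. Therefore

$$\mathbb P(e\text{ and }f\text{ are accepted})\ge\frac{\tau^2}{512c}\langle x_e,x_f\rangle.$$

This also holds trivially when the inner product is nonpositive. Summing over the terms of (1) and using $\tau^2\sim\frac12\log c$ proves the theorem. Solving (1) to finite precision affects only the constant. □

## 4 Proof of Theorem 3

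With no edges inside communities, $F=\sum_{i<j}F_{ij}(P_i,P_j)$, where each $F_{ij}$ is bilinear with nonnegative coefficients. Each update is therefore a full step to a best response, and $F$ never decreases. After one sweep every block is a permutation, so the final projection has no effect.

### 4.1 The Guarantee

The first sweep is a random-order greedy algorithm, of the kind studied by Costello et al. (2011). Assume $K\ge2$, since otherwise $\mathrm{OPT}=0$. Let $P^*$ be optimal.

During this sweep, let $\mathcal R$ be the set of the $r$ unvisited blocks, and let $\Phi$ be the current objective. Put

$$O=\sum_{i<j\in\mathcal R}F_{ij}(P_i^*,P_j^*),\qquad T=\sum_{i<j\in\mathcal R}F_{ij}(\bar P_i,\bar P_j).$$

For each $j\in\mathcal R$, consider the terms of $F$ that involve $j$. Summed over $j\in\mathcal R$, their current values total at most $\Phi+T$. Their values after a best response by $j$ total at least $2O/c$, because $P_j^*$ is available and $\bar P_i\ge P_i^*/c$ entrywise. The next update thus gains at least $(2O/c-T-\Phi)/r$ in expectation.

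Let $\Phi_r$ be the expected objective when $r$ blocks remain, and let $\omega=\mathrm{OPT}/c$. Since $\mathcal R$ is uniform, for $r\ge2$ we obtain

$$\frac{\Phi_{r-1}}{r-1}\ge\frac{\Phi_r}r+\frac{2\omega-\Phi_K}{K(K-1)}.$$

Summing, for $r\ge1$,

$$\frac{\Phi_r}r\ge\frac{\Phi_K}K+\frac{(K-r)(2\omega-\Phi_K)}{K(K-1)}\ge\frac{2\omega(K-r)}{K(K-1)}.$$

At $r=\lfloor K/2\rfloor$ this gives $\Phi_r\ge\omega/2$. Monotonicity proves (a).

### 4.2 The Example

Let $k$ be a large multiple of $c$, and let $w=\lceil k^{3/4}\rceil$. Take $k$ communities $\{i\}\times\mathbb Z_c$. For each $a\in\mathbb Z_c$, take a set $\Sigma_a$ of $w$ seeds. Add edges as follows:

- in both graphs, join $(i,a)$ to $(j,a)$ for all $i\ne j$;
- in $A$, join $(i,a)$ to all of $\Sigma_a$;
- in $B$, join $(i,a+i)$ to all of $\Sigma_a$.

Both graphs have $M=c\binom k2+ckw$ edges. The identity aligns $(1-o(1))M$ of them as $k\to\infty$.

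The gradient for a non-seed block $j$ has $(a,b)$ entry

$$\sum_{i\le k,\ i\ne j}P_i(a,b)+w\,\mathbf 1\{b=a+j\}.\tag{4}$$

Consider the order in which the $k$ non-seed blocks are first visited. By Hoeffding's inequality for sampling without replacement and a union bound, the following holds with probability $1-o(1)$: for every $r$, each residue modulo $c$ occurs $r/c\pm k^{2/3}$ times among the first $r$ indices.

On this event, suppose that each block $i$ visited so far has chosen the shift $a\mapsto a+i$. The sum in (4) is then $(k-1)/c\pm k^{2/3}$ in every entry. Since $w>2k^{2/3}$, block $j$ has the unique best response $a\mapsto a+j$. By induction, every block chooses its shift.

In later sweeps the sum in (4) is $k/c$ or $k/c-1$, so no block moves. The output aligns

$$c^2\binom{k/c}2+ckw=\Big(\frac1c+o(1)\Big)M$$

edges, which proves (b). □
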